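\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PS}{\mathsf{P}(\mathcal S)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kan}{K_{\mathrm{an}}}
\newcommand{\tr}{\operatorname{tr}}
\title{Subexponential approximation of Bayesian Persuasion with many logit receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider public Bayesian Persuasion in the regularized model of Duboscq and de Gournay. There are $S$ states and $L$ receivers, with independent types and no externalities, who respond by a logit rule with parameter $\eps$. All utilities lie in $[0,1]$. Fix $\eps$ and an accuracy $\delta$. We prove that every signal can be refined into one whose posteriors charge only $O(L^{2/3})$ states, while the joint law of the state and of all the actions moves by at most $\delta$ in total variation. Consequently, for an arbitrary sender's utility given by an oracle, a randomized algorithm finds a signal within $\delta$ of the optimum in time $(2SL)^{O(L^{2/3})}$, up to a factor polynomial in the input. For $\eps\le1/4$ and $\delta<1/8$, the exponent $2/3$ is optimal: unconditionally for the supports, and under the randomized Exponential Time Hypothesis for the running time. It is attained by two-tier elections, whereas the exponent of a popular vote is $1/2$. Under the same hypothesis, rational voters admit no algorithm of time $2^{o(L)}$.
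\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

In Bayesian Persuasion \cite{kamenica}, a sender commits to a way of disclosing information in order to steer the decisions of others. When one public message reaches $L$ receivers, as in an election \cite{alonso}, the revelation principle leads to a linear program of size exponential in $L$. Even with binary actions, the optimal value is NP-hard to approximate \cite{dughmixu,whisper}.

Duboscq and de Gournay \cite{ddg} propose to get around this obstacle through the behavior of the receivers. They add a Kullback-Leibler penalty of weight $\eps$ to the problem of each receiver, which turns best responses into logit responses \cite{mckelvey} and makes the sender's objective smooth. Under a non-degeneracy assumption, they prove convergence to the classical problem as $\eps\to0$, and they solve examples with a quasi-Newton method. Their work leaves a basic question open. The smoothed problem is not concave, so is it really easier than the original one, and by how much?

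Earlier guarantees do not answer this question. Logit persuasion has been analyzed for a single receiver with two actions \cite{feng}, and a pessimistic model of approximate responses for a single receiver in \cite{yang}. For many rational receivers, a polynomial algorithm exists when the number of states is fixed and the payoffs are non-degenerate \cite{xu}. Approximation schemes exist when the sender may select among the approximate best responses \cite{cheng,xu,almost}; for elections, the polynomial ones also lower the majority thresholds \cite{cheng,district}. Logit receivers give the sender no such choice. The closest general tool is the mixture selection method of Cheng et al.\ \cite{cheng}. Following Maurey \cite{pisier} and Lipton, Markakis and Mehta \cite{lmm}, it replaces a posterior by the empirical measure of a few independent samples. In the present model it can require order $L$ samples (Section \ref{sec:sampling}), so its running time remains exponential in $L$.

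We determine the gain brought by the regularization, up to logarithmic factors in the exponent. For fixed $\eps$, fixed additive accuracy and inputs of size polynomial in $L$, the regularized problem can be approximated in randomized time $\exp(O(L^{2/3}\log L))$, \emph{whatever the utility of the sender}, as long as all utilities lie in $[0,1]$. Neither the responses nor the objective are relaxed. To our knowledge, no subexponential algorithm was known. The reason is structural: whatever the sender was going to say, she can also announce a list of $O(L^{2/3})$ states containing the true one, in such a way that an observer of the state and of all $L$ actions can hardly tell. For $\eps\le 1/4$, we prove matching lower bounds for two-tier elections, the one on time being conditional on the randomized Exponential Time Hypothesis. We also let $\eps$ decrease as a power of $L$. Under the same hypothesis, the worst-case gain in the exponent disappears exactly at the scale $\eps\approx L^{-1/4}$.

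The proof of the upper bound borrows from discrepancy theory the idea of halving a support repeatedly, while moving in a subspace which avoids a few sensitive directions \cite{spencer,lovett,pesenti}. What is specific here is an estimate on the curvature of the sender's gain in such a subspace. The lower bounds combine the Motzkin-Straus theorem \cite{motzkin} and Dinur's PCP theorem \cite{dinur} with a construction in which an election performs a chi-square test.

Section \ref{sec:problem} recalls the model and Section \ref{sec:results} states the results. Section \ref{sec:examples} contains the examples which limit sampling and which give the lower bounds. The proofs are gathered in Section \ref{sec:proofs}.

\section{Setting of the problem}\label{sec:problem}

\subsection{Notations and preliminaries}

For a finite set $\mathcal E$, we view the set $\mathsf P(\mathcal E)$ of probability measures as a subset of $\R^{\mathcal E}$, with scalar product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. The total variation distance is
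\[
d_{\mathrm{TV}}(Q,Q')=\max_{v\in[0,1]^{\mathcal E}}\langle v,Q-Q'\rangle .
\]
Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line. The standard normal distribution function is $\Phi$. By the Berry-Esseen theorem, a sum $N$ of independent Bernoulli variables with total variance $\sigma^2>0$ satisfies
\begin{equation}\label{eq:BE}
\sup_{x\in\R}\big|\mathbb P(N\le x)-\Phi\big((x-\E N)/\sigma\big)\big|\le C/\sigma .
\end{equation}
By ETH we mean the randomized Exponential Time Hypothesis, in the form given by the sparsification lemma \cite{ipz}: no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $2^{o(M)}$.

\subsection{The receivers' problem}

We follow \cite{ddg}. The state belongs to a set $\mathcal S$ of cardinality $S$ and has prior $\mu\in\PS$. Each receiver $\ell\in\{1,\dots,L\}$ has a finite set of actions $\mathcal A_\ell$, and a private type $t_\ell$ with law $\eta_\ell$ on a finite set. The types are independent of each other and of the state. The utility of the receiver is $u_{t_\ell}(s,a_\ell)\in[0,1]$.

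Let $\eps\in(0,1]$ and let $\lambda_\ell\in\mathsf P(\mathcal A_\ell)$ have full support. Under a belief $\nu$, the receiver maximizes his expected utility minus $\eps$ times the Kullback-Leibler divergence of his strategy from $\lambda_\ell$. The solution is
\begin{equation}\label{eq:logit}
\theta_{t_\ell,\nu}(a_\ell)=\frac{\lambda_\ell(a_\ell)\exp(\langle u_{t_\ell}(\cdot,a_\ell),\nu\rangle/\eps)}{\sum_{a'\in\mathcal A_\ell}\lambda_\ell(a')\exp(\langle u_{t_\ell}(\cdot,a'),\nu\rangle/\eps)} .
\end{equation}
The types and the action profile $a\in\mathcal A=\prod_\ell\mathcal A_\ell$ then have the law
\[
P_\nu(t,a)=\prod_{\ell=1}^L\eta_\ell(t_\ell)\,\theta_{t_\ell,\nu}(a_\ell).
\]

\subsection{The sender's problem}

The sender has a utility $v:\mathcal S\times\mathcal A\to[0,1]$. The \emph{outcome} of a posterior $\nu$, and her gain, are
\[
Q_\nu(s,a)=\nu(s)\sum_tP_\nu(t,a)\qquad\text{and}\qquad W^\eps(\nu)=\langle v,Q_\nu\rangle .
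\]
A public signal is identified with the law of the posterior that it induces. We denote by $\mathsf T_\mu$ the set of finitely supported probability measures on $\PS$ with barycenter $\mu$. The outcome of $\tau\in\mathsf T_\mu$ is $Q_\tau=\int Q_\nu\,d\tau(\nu)$, and the sender solves
\begin{equation}\label{eq:sender}
\hat W^\eps(\mu)=\max_{\tau\in\mathsf T_\mu}\int W^\eps(\nu)\,d\tau(\nu).
\end{equation}
The graph of a continuous function on $\PS$ has a compact convex hull. Hence the maximum is attained, and finite supports entail no loss. A signal is \emph{$\delta$-optimal} if its gain is at least $\hat W^\eps(\mu)-\delta$. Throughout, $\delta\in(0,1/2]$.

A posterior is \emph{$k$-sparse} if it charges at most $k$ states, and a signal is $k$-sparse if all its posteriors are. A \emph{refinement} of $\tau$ is obtained by replacing each of its posteriors $\nu$ by an element of $\mathsf T_\nu$. In other words, the sender adds a second message to the first.

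In algorithmic statements, $\mu,\eta_\ell,\lambda_\ell,u_{t_\ell},\eps$ and $\delta$ are rational and given explicitly. The function $v$ is accessed through an evaluation oracle, as in \cite{xu}.

\subsection{Anonymous utilities and elections}

The utility $v$ is \emph{anonymous} if $\mathcal A_\ell=\{0,1\}$ for all $\ell$ and $v(s,a)$ depends only on $s$ and $\sum_\ell a_\ell$.

In a \emph{two-tier election}, the receivers are voters with a single type, actions $\{0,1\}$ and $\lambda_\ell=(1/2,1/2)$. They are divided into $D$ districts of the same odd size $r$. The sender wins a district if most of its voters choose $1$. Her utility is $1$ if she wins more than $D/2$ districts, and $0$ otherwise. The case $r=1$ is the \emph{popular vote}, which is anonymous. A voter is described by his net utility $x=u(\cdot,1)-u(\cdot,0)$, which can be any element of $[-1,1]^{\mathcal S}$. He chooses $1$ with probability $1/(1+e^{-\langle x,\nu\rangle/\eps})$.

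\section{Main results}\label{sec:results}

The results are expressed in terms of
\[
K=\Big(\frac{L}{\eps^2\delta}\Big)^{2/3}+\frac{\sqrt L}{\eps^2\delta}
\qquad\text{and}\qquad
\Kan=\frac{\sqrt L}{\eps^2\delta}.
\]
These quantities do not depend on the numbers of states, types or actions, nor on the $\lambda_\ell$. The first term of $K$ is the larger one as soon as $L\ge\eps^{-4}\delta^{-2}$.

\subsection{On the support of the posteriors}

The second derivatives of $W^\eps$ are of order $L/\eps^2$ in the worst case. Our starting point is that every large set of states contains a direction in which $W^\eps$ is much less concave than that.

\begin{lemma}\label{lem:curv}
Let $\nu\in\PS$ and let $F\subset\mathcal S$ have $n\ge4$ elements. There is a vector $h$ supported in $F$, with $|h|=1$ and $\sum_sh(s)=0$, such that
\[
\langle h,\nabla^2W^\eps(\nu)h\rangle\ge-\gamma(n),\qquad\text{where}\quad\gamma(n)=\frac1{\eps^2}\Big(6\sqrt L+\frac{8L}{\sqrt n}\Big).
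\]
If $v$ is anonymous, the same holds with $\gamma(n)=C\sqrt L/\eps^2$.
\end{lemma}

Splitting a posterior along such a direction is cheap. The next lemma turns this local fact into a global one.

\begin{lemma}\label{lem:half}
Let $n\ge4$ and let $\gamma(n)$ be as in Lemma \ref{lem:curv}. For every $4n$-sparse posterior $\nu_0$, there is a $2n$-sparse $\tau\in\mathsf T_{\nu_0}$ such that
\[
\int W^\eps\,d\tau\ge W^\eps(\nu_0)-4\gamma(n)/n .
\]
\end{lemma}

Iteration and duality give our main structural result, in which the sender's utility no longer appears.

\begin{theorem}\label{thm:sparse}
Every $\tau\in\mathsf T_\mu$ has a $202K$-sparse refinement $\tau'$ such that
\[
d_{\mathrm{TV}}(Q_\tau,Q_{\tau'})\le\delta .
\]
If $\mathcal A_\ell=\{0,1\}$ for all $\ell$, then $\tau$ also has a $C\Kan$-sparse refinement which changes the law of $(s,\sum_\ell a_\ell)$ by at most $\delta$ in total variation.

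In particular, Problem \eqref{eq:sender} has a $\delta$-optimal signal which is $202K$-sparse. If $v$ is anonymous, it has one which is $C\Kan$-sparse.
\end{theorem}

When there are many receivers, both bounds are sharp in $L$, $\eps$ and $\delta$ simultaneously.

\begin{theorem}\label{thm:sharp}
There is $c>0$ such that the following holds whenever $\eps\le1/4$ and $cL\ge\eps^{-4}\delta^{-2}$. There is a two-tier election in which no $cK$-sparse signal is $\delta$-optimal, and a popular vote in which no $c\Kan$-sparse signal is $\delta$-optimal. Both have at most $L$ voters and at most $L$ states.
\end{theorem}

\begin{remark}
Here is a heuristic reading of the exponent. Passing to a posterior on $k$ states displaces the law of the actions by a squared Fisher length of order $L/(\eps^2k)$. Sampling asks for this quantity to be small. But the sender can spread the displacement over about $k$ directions. A displacement of unknown direction in dimension $k$ is detectable only when its squared length reaches $\sqrt k$ \cite{ingster}. The two quantities balance at $k=(L/\eps^2)^{2/3}$.
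\end{remark}

\subsection{On the complexity of the regularized problem}

\begin{theorem}\label{thm:algo}
There is a randomized algorithm which, with probability at least $9/10$, returns a $\delta$-optimal signal with at most $S$ messages, and a number within $\delta$ of $\hat W^\eps(\mu)$. Up to a factor polynomial in the size of the input, its running time is
\[
\Big(\frac{2SL}{\eps\delta}\Big)^{O(\min(K,S))}.
\]
On instances where $v$ is anonymous, $K$ can be replaced by $\Kan$.
\end{theorem}

For the lower bound, we allow the receivers to become more rational as their number grows. Fix rational numbers $\eps_0\in(0,1/4]$ and $\alpha\ge0$, and set
\[
\eps_L=\frac{\eps_0}{\lceil L^\alpha\rceil},\qquad
\mathsf e=\min\Big(1,\frac{2+4\alpha}{3}\Big),\qquad
\mathsf e_{\mathrm{an}}=\min\Big(1,\frac12+2\alpha\Big).
\]
A fixed regularization corresponds to $\alpha=0$.

\begin{theorem}\label{thm:eth}
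Assume ETH and fix $\iota\in(0,1/4)$. Consider the following task: given $L$ and an election with at most $L$ voters and at most $L$ states, decide whether the sender's optimal gain is at least $1/4$ or at most $\iota$. For an absolute constant $C$, no bounded-error randomized algorithm solves it
\begin{enumerate}
\item[(i)] in time $\exp(O(L^{\mathsf e}/\log^CL))$ for two-tier elections with $\eps=\eps_L$;
\item[(ii)] in time $\exp(O(L^{\mathsf e_{\mathrm{an}}}/\log^CL))$ for popular votes with $\eps=\eps_L$;
\item[(iii)] in time $\exp(o(L))$ for popular votes with rational voters, who play exact best responses.
\end{enumerate}
\end{theorem}

Part (iii) is a variant of the known reductions \cite{dughmixu,whisper}, included for comparison. The gain of a given signal can be estimated by simulation, so Theorem \ref{thm:eth} also applies to the search for a good signal. Theorems \ref{thm:algo} and \ref{thm:eth} thus give the following classification.

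\begin{corollary}\label{cor:table}
Assume ETH, fix $\delta<1/8$ and take $\eps=\eps_L$. Consider inputs of size polynomial in $L$, with at most $L$ receivers and at most $L$ states. The infimum of the exponents $p$ such that a $\delta$-optimal signal can be found in randomized time $\exp(O(L^p))$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\alpha=0$ & $0<\alpha<1/4$ & $\alpha\ge1/4$\\\hline
arbitrary $v$, or two-tier elections & $2/3$ & $(2+4\alpha)/3$ & $1$\\
anonymous $v$, or popular votes & $1/2$ & $1/2+2\alpha$ & $1$
\end{tabular}
\end{center}
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{The limit of independent sampling}\label{sec:sampling}

Fix $\eps$. Let $S$ be even and $\mu$ uniform. Let all the voters have the same net utility $x$, equal to $1$ on half of the states and to $-1$ on the others. The sender wants a close vote: $v=1$ if $|\sum_\ell a_\ell-L/2|\le\sqrt L$, and $v=0$ otherwise. Chebyshev's inequality gives $W^\eps(\mu)\ge3/4$.

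Let $\hat\nu$ be the empirical measure of $k$ independent samples from $\mu$, where $k\to\infty$ and $k=o(L)$. By the central limit theorem, $\sqrt L\,|\langle x,\hat\nu\rangle|\to\infty$ in probability. The expected number of votes then differs from $L/2$ by much more than $\sqrt L$, so that $\E W^\eps(\hat\nu)\to0$.

Yet pairing each state with a state of the opposite sign gives a $2$-sparse signal with exactly the outcome of $\mu$. Sampling fails because it moves the posterior in the only direction to which the voters react.

\subsection{Elections which test a quadratic inequality}\label{sec:quadratic}

Let $\Gamma$ be a graph whose $n$ vertices are the states, and define
\[
q(\nu)=\sum_s\nu(s)^2+2\sum_{\{s,s'\}\text{ edge of }\Gamma}\nu(s)\nu(s').
\]
Consider two districts which lean the same way and react to the posterior in opposite directions. Their reactions cancel at first order. At second order, the sender loses if they lean towards her and gains if they lean against her. With both kinds of pairs, the election can compare $q(\nu)$ with a threshold.

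\begin{proposition}\label{prop:election}
For every integer $\Delta\ge1$ and every $\omega\in(0,1]$, there is an integer $C_1$ with the following property. Let $\Gamma$ have degrees at most $\Delta$. Let $\eps\le1/4$, an integer $J$, an odd integer $r$ and a number $\xi$ satisfy
\begin{equation}\label{eq:cond}
J\ge C_1n,\qquad J^{-1/2}\le\xi\le\sqrt J/C_1,\qquad r\sqrt J\ge C_1\xi\eps^2n .
\end{equation}
Then there is a two-tier election with at most $C_1J$ districts of size $r$ such that, for all $\nu\in\PS$,
\begin{align*}
q(\nu)\le3/n\quad&\Longrightarrow\quad W^\eps(\nu)\ge\Phi(\xi)-C_1/\sqrt J,\\
q(\nu)\ge3(1+\omega)/n\quad&\Longrightarrow\quad W^\eps(\nu)\le\Phi(-\xi)+C_1/\sqrt J .
\end{align*}
For rational $\eps$ and $\xi$, a randomized algorithm builds such an election with probability at least $0.98$, in time polynomial in $rJ$ and in the size of the data.
\end{proposition}

For fixed $\eps$ and $\xi$, the choice $J\approx n$, $r\approx\sqrt n$ uses about $n^{3/2}$ voters. The choice $r=1$, $J\approx n^2$ uses about $n^2$ voters. These are the sources of the exponents $2/3$ and $1/2$ in Theorems \ref{thm:sharp} and \ref{thm:eth}.

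\section{Conclusion}

A fixed amount of irrationality makes the additive approximation of public persuasion subexponential in the number of receivers, for every bounded objective and inputs of polynomial size. Under ETH it does not make it polynomial, nor quasi-polynomial. The lower bound applies to every method, including the quasi-Newton and continuation methods of \cite{ddg}. It concerns the worst case and does not contradict their good behavior on examples. Likewise, the algorithm of Theorem \ref{thm:algo} is an enumeration and is not meant for practical use. We have not settled the logarithmic factors in the running time, and we have not treated receivers whose utilities depend on each other's actions.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:curv}}

\subsubsection{The trace of the Hessian on a subspace}

Formula \eqref{eq:logit} defines $P_\nu$ and $W^\eps$ for all $\nu\in\R^{\mathcal S}$, and we differentiate in that space. Expectations are taken under $P_\nu$, for which the pairs $(t_\ell,a_\ell)$ are independent. Set
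\[
g_\ell=\nabla_\nu\log\theta_{t_\ell,\nu}(a_\ell)=\frac1\eps\Big(u_{t_\ell}(\cdot,a_\ell)-\sum_{a'}\theta_{t_\ell,\nu}(a')u_{t_\ell}(\cdot,a')\Big),\qquad Z=\sum_\ell g_\ell .
\]
The coordinates of $g_\ell$ are bounded by $1/\eps$, and $\E[g_\ell\mid t_\ell]=0$. The Hessian of $\log\theta_{t_\ell,\nu}(a_\ell)$ is $-\E[g_\ell g_\ell^\top\mid t_\ell]$. Therefore
\[
\nabla P_\nu=P_\nu Z,\qquad\nabla^2P_\nu=P_\nu\Big(ZZ^\top-\sum_\ell\E[g_\ell g_\ell^\top\mid t_\ell]\Big).
\]
We have $W^\eps(\nu)=\E\varphi$, where $\varphi=\langle v(\cdot,a),\nu\rangle\in[0,1]$.

Let $V$ be a subspace of $\{h\in\R^F:\sum_sh(s)=0\}$ of dimension $d\ge n/2$, and let $\Pi$ be the orthogonal projection of $\R^{\mathcal S}$ onto $V$. Then
\[
\tr\big(\Pi\nabla^2W^\eps(\nu)\big)=2\,\E\langle\Pi v(\cdot,a),\Pi Z\rangle+\E[\varphi X]+\E[\varphi Y],
\]
where
\[
X=\sum_\ell\Big(|\Pi g_\ell|^2-\E\big[|\Pi g_\ell|^2\,\big|\,t_\ell\big]\Big),\qquad Y=\sum_{\ell\ne\ell'}\langle\Pi g_\ell,\Pi g_{\ell'}\rangle .
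\]
Since $V\subset\R^F$, we have $|\Pi v(\cdot,a)|^2\le n$ and $|\Pi g_\ell|^2\le n/\eps^2$. Thus $\E|\Pi Z|^2\le nL/\eps^2$, and the first term is at most $2n\sqrt L/\eps$ in absolute value. The terms of $X$ are independent, centered and bounded by $n/\eps^2$, so $\E|X|\le n\sqrt L/\eps^2$. Recall that $\eps\le1$. Averaging over an orthonormal basis of $V$, we find a unit vector $h\in V$ such that
\begin{equation}\label{eq:avg}
\langle h,\nabla^2W^\eps(\nu)h\rangle\ge-\frac{6\sqrt L}{\eps^2}-\frac{|\E[\varphi Y]|}{d}.
\end{equation}
It remains to choose $V$.

\subsubsection{The general case}

The $F\times F$ block of $\E[ZZ^\top]$ is positive semidefinite, with trace at most $nL/\eps^2$. Hence at most $n/4$ of its eigenvalues exceed $4L/\eps^2$. Let $V$ consist of the vectors with zero sum in the span of the other eigenvectors. Then $d\ge3n/4-1\ge n/2$.

Put $\Sigma_\ell=\E[\Pi g_\ell g_\ell^\top\Pi]$ and $\Sigma=\sum_\ell\Sigma_\ell=\Pi\,\E[ZZ^\top]\Pi$. The matrix $\Sigma$ has rank at most $d$ and norm at most $4L/\eps^2$. The $g_\ell$ are independent and centered, so the variables $\langle\Pi g_\ell,\Pi g_{\ell'}\rangle$, for $\ell<\ell'$, are orthogonal. It follows that
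\[
\E Y^2=2\sum_{\ell\ne\ell'}\tr(\Sigma_\ell\Sigma_{\ell'})\le2\tr(\Sigma^2)\le32\,dL^2/\eps^4 .
\]
Thus $|\E[\varphi Y]|/d\le8L/(\eps^2\sqrt n)$, and \eqref{eq:avg} gives the result.

\subsubsection{The anonymous case}

Let $p_\ell=P_\nu(a_\ell=1)$, $N=\sum_\ell a_\ell$ and $\sigma^2=\sum_\ell p_\ell(1-p_\ell)$. We now take for $V$ the vectors of $\R^F$ which have zero sum and are orthogonal to $\sum_\ell\nabla p_\ell$. Then $d\ge n-2\ge n/2$, and the vectors $y_\ell=\Pi\nabla p_\ell$ satisfy $\sum_\ell y_\ell=0$.

Write $\theta=\theta_{t_\ell,\nu}(1)$. Each coordinate of $\nabla p_\ell$ is bounded by $\E[\theta(1-\theta)]/\eps$, which is at most $p_\ell(1-p_\ell)/\eps$ by concavity. Therefore
\begin{equation}\label{eq:y}
\sum_\ell|y_\ell|\le\sigma^2\sqrt n/\eps,\qquad\sum_\ell|y_\ell|^2\le\sigma^2n/\eps^2 .
\end{equation}

For a polynomial in a variable $z$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. As $\varphi$ is a function of $N$ with values in $[0,1]$, we have $|\E[\varphi Y]|\le\|\E[Yz^N]\|$. Put $w=z-1$ and $\mathcal B=\prod_j(1+p_jw)$. Let $\mathcal B_\ell$ and $\mathcal B_{\ell\ell'}$ be the same product with the indicated factors omitted. Since $\E[g_\ell z^{a_\ell}]=\nabla\E[z^{a_\ell}]=w\nabla p_\ell$, we get, for $z>0$,
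\begin{align*}
\E[Yz^N]&=w^2\sum_{\ell\ne\ell'}\langle y_\ell,y_{\ell'}\rangle\mathcal B_{\ell\ell'}\\
&=w^2\mathcal B\,\bigg(\Big|\sum_\ell\frac{y_\ell}{1+p_\ell w}\Big|^2-\sum_\ell\frac{|y_\ell|^2}{(1+p_\ell w)^2}\bigg).
\end{align*}
Because $\sum_\ell y_\ell=0$, the first sum in the last line equals $-w\sum_\ell p_\ell y_\ell/(1+p_\ell w)$. Expanding its square yields the polynomial identity
\begin{equation}\label{eq:gen}
\E[Yz^N]=\sum_{\ell\ne\ell'}p_\ell p_{\ell'}\langle y_\ell,y_{\ell'}\rangle\,w^4\mathcal B_{\ell\ell'}+\sum_\ell|y_\ell|^2(p_\ell w-1)\,w^2\mathcal B_\ell .
\end{equation}

We claim that $\|w^4\mathcal B_{\ell\ell'}\|\le C/\sigma^4$ and $\|w^2\mathcal B_\ell\|\le C/\sigma^2$. This is clear if $\sigma^2\le3$, since $\|w\|=2$ and $\|1+p_jw\|=1$. Otherwise, the Bernoulli variables which are not omitted have total variance at least $\sigma^2-1/2$, and each has variance at most $1/4$. Distributing them greedily, we form four groups, each of variance at least $\sigma^2/4-3/8\ge\sigma^2/8$. Let $\mathcal G$ be the generating function of the sum over one group. A sum of independent Bernoulli variables has a unimodal law. So $\|w\mathcal G\|$ is twice its largest atom, which is at most $C/\sigma$ by \eqref{eq:BE}. The claim follows by submultiplicativity.

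Since $\|p_\ell w-1\|\le3$, \eqref{eq:y} and \eqref{eq:gen} now give $|\E[\varphi Y]|\le Cn/\eps^2$. We conclude by \eqref{eq:avg}.

\subsection{Proof of Lemma \ref{lem:half}}

Let $U$ be the support of $\nu_0$, and define
\[
H(\nu)=\sum_{s\in U}\big(\max(1/n-\nu(s),0)\big)^2 .
\]
Since $U$ has at most $4n$ elements, $0\le H\le4/n$ on $\PS$. Write $\gamma=\gamma(n)$, and let $\tau$ maximize $\int(W^\eps+\gamma H)\,d\tau$ over $\mathsf T_{\nu_0}$. Comparison with the Dirac mass at $\nu_0$ gives
\[
\int W^\eps\,d\tau\ge W^\eps(\nu_0)-4\gamma/n .
\]

Suppose that a posterior $\nu$ of $\tau$ charges more than $2n$ states. They all belong to $U$, and at most $n$ of them have mass at least $1/n$. Hence there is a set $F\subset U$ of $n$ states on which $0<\nu(s)<1/n$. Let $h$ be given by Lemma \ref{lem:curv}. For small $\rho>0$, the points $\nu\pm\rho h$ belong to $\PS$, and $H$ is quadratic between them, with second derivative $2$ in the direction $h$. So the second derivative of $W^\eps+\gamma H$ at $\nu$ in this direction is at least $\gamma>0$. Splitting $\nu$ equally between $\nu+\rho h$ and $\nu-\rho h$ then strictly increases the integral. This contradicts the optimality of $\tau$, which is therefore $2n$-sparse.

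\subsection{Proof of Theorem \ref{thm:sparse}}

Fix $\nu\in\PS$ and, for the moment, a utility $v$. Let $n_0=\lceil100K\rceil$ and $n_j=2^jn_0$. Start from an index $j$ such that $4n_j\ge S$. Apply Lemma \ref{lem:half} to all the current posteriors, successively with $n=n_j,n_{j-1},\dots,n_0$. This produces a $2n_0$-sparse element of $\mathsf T_\nu$, and $2n_0\le202K$. The total loss is at most
\[
\sum_{j\ge0}\frac{4\gamma(n_j)}{n_j}\le\frac{50}{\eps^2}\Big(\frac{\sqrt L}{n_0}+\frac L{n_0^{3/2}}\Big)\le\delta .
\]

We now remove the dependence on $v$. Let $\mathcal K$ be the set of outcomes of the $2n_0$-sparse elements of $\mathsf T_\nu$. It consists of the measures with first marginal $\nu$ in the convex hull of the compact set $\{Q_{\nu'}:\nu'\text{ is }2n_0\text{-sparse}\}$. Thus $\mathcal K$ is convex and compact. By the minimax theorem and the previous paragraph,
\[
\min_{Q\in\mathcal K}d_{\mathrm{TV}}(Q_\nu,Q)=\max_{v\in[0,1]^{\mathcal S\times\mathcal A}}\ \min_{Q\in\mathcal K}\langle v,Q_\nu-Q\rangle\le\delta .
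\]
We apply this to each posterior of $\tau$ and conclude by convexity of $d_{\mathrm{TV}}$.

For anonymous utilities, the total loss is at most $C\sqrt L/(\eps^2n_0)$, so we may take $n_0$ of order $\Kan$. These utilities form a convex compact set. The maximum of $\langle v,Q_\nu-Q\rangle$ over this set is the total variation distance between the laws of $(s,\sum_\ell a_\ell)$, so the same argument applies.

The last assertions follow by refining a solution of \eqref{eq:sender}.

\subsection{Proof of Theorem \ref{thm:algo}}

Let $\delta'=\delta/4$. By Theorem \ref{thm:sparse}, there is a $\delta'$-optimal $k$-sparse signal, for an explicit integer $k=O(\min(K,S))$. In the anonymous case, $k=O(\min(\Kan,S))$.

With the notation of the proof of Lemma \ref{lem:curv}, we have on $\PS$
\[
|\partial_sW^\eps(\nu)|\le1+\E|Z(s)|\le2\sqrt L/\eps .
\]
Let $N=\lceil4kL/(\eps\delta')^2\rceil$, and let $\mathcal N$ be the set of $k$-sparse posteriors whose coordinates are multiples of $1/N$. It has at most $(S(N+1))^k$ elements. If $\nu$ is $k$-sparse, the empirical measure $\hat\nu$ of $N$ independent samples from $\nu$ belongs to $\mathcal N$ and has mean $\nu$. Moreover,
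\[
\E\sum_s|\hat\nu(s)-\nu(s)|\le\sum_s\sqrt{\nu(s)/N}\le\sqrt{k/N},
\]
so that $\E W^\eps(\hat\nu)\ge W^\eps(\nu)-\delta'$. Hence some $2\delta'$-optimal signal is supported in $\mathcal N$.

For each $\nu\in\mathcal N$, the algorithm computes an estimate $\tilde W(\nu)$ by averaging $v$ over $O(\delta^{-2}\log(2\,\#\mathcal N))$ independent samples from $Q_\nu$. It suffices to sample from a law within $\delta'/2$ of $Q_\nu$ in total variation, which takes polynomial time because $Q_\nu$ is a product measure. By Hoeffding's inequality, $|\tilde W-W^\eps|\le\delta'$ on all of $\mathcal N$ with probability at least $9/10$.

The algorithm then returns a basic optimal solution, and the value, of the linear program
\[
\max\Big\{\sum_{\nu\in\mathcal N}p_\nu\tilde W(\nu)\ :\ p\ge0,\ \sum_{\nu\in\mathcal N}p_\nu\nu=\mu\Big\}.
\]
The $S$ equality constraints imply $\sum_\nu p_\nu=1$, so this solution is a signal with at most $S$ messages. The value of the program lies between $\hat W^\eps(\mu)-3\delta'$ and $\hat W^\eps(\mu)+\delta'$, and the true gain of the signal is at least $\hat W^\eps(\mu)-4\delta'$. The running time is polynomial in $\#\mathcal N$, $1/\delta$ and the size of the input.

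\subsection{Proof of Proposition \ref{prop:election}}

\subsubsection{The response of a district}

Suppose that each of the $r$ voters of a district chooses $1$ with probability $1/(1+e^{-z/\sqrt r})$. Let $G(z)$ be the probability that the sender wins the district, so that $G(-z)=1-G(z)$. Set
\begin{gather*}
b=2\sqrt r\,\operatorname{arsinh}\big((r+1)^{-1/2}\big),\qquad\beta=G(b)-\tfrac12,\qquad\kappa=-G''(b),\\
\psi(z)=\frac{2G(b)-G(b+z)-G(b-z)}{\kappa}.
\end{gather*}
Note that $1\le b\le2$.

\begin{lemma}\label{lem:district}
There is $C_0\ge1$, independent of $r$, such that $\beta$, $\frac12-\beta$ and $\kappa$ belong to $[1/C_0,C_0]$, and
\[
z^2-C_0|z|^3\le\psi(z)\le\min(z^2,C_0)\qquad\text{for all }z\in\R .
\]
Moreover, $\psi$ is even, and nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Write $y=z/(2\sqrt r)$. Differentiating the binomial tail gives
\[
G'(z)=c_r(\cosh y)^{-(r+1)},\qquad c_r=\sqrt r\binom{r-1}{(r-1)/2}2^{-r-1}.
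\]
By Stirling's formula, $c\le c_r\le C$. Two further differentiations give
\begin{align*}
G''(z)&=-\frac{r+1}{2\sqrt r}\tanh(y)\,G'(z),\\
G'''(z)&=\frac{r+1}{4r\cosh^2y}\big((r+1)\sinh^2y-1\big)G'(z).
\end{align*}
Since $\cosh y\le e^{y^2/2}$, we have $G'(z)\ge c_re^{-z^2/4}$. This bounds $\beta\ge G(1)-G(0)$ and $\frac12-\beta\ge G(3)-G(2)$ from below. It also shows that
\[
\kappa=\frac{r+1}{2\sqrt{r(r+2)}}\,G'(b)
\]
lies between two positive constants.

The function $G''$ is odd and negative on $(0,\infty)$. On this half-line, $G'''$ changes sign only at $b$, from negative to positive. Hence $\sup|G''|=\kappa$, which gives $\psi(z)\le z^2$. Clearly $\psi\le2/\kappa$. By Bernoulli's inequality, $(\cosh y)^{r+1}\ge1+\frac{r+1}2\sinh^2y$, so $|G'''|\le c_r$. Taylor's formula then gives the lower bound on $\psi$. Finally, $G'(b-z)\ge G'(b+z)$ for $z\ge0$, which proves the monotonicity.
\end{proof}

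\subsubsection{Random directions}

\begin{lemma}\label{lem:random}
For $\zeta\in(0,1)$, there are $C_\zeta$ and $z_0\in(0,1]$, depending only on $\zeta$, with the following property. Let $m\ge C_\zeta d$, and let $R_1,\dots,R_m$ be independent and uniform in $\{-1,1\}^d$. With probability at least $0.99$, we have, for all $y\in\R^d$,
\[
(1-\zeta)\min(|y|^2,z_0^2)\le\frac1m\sum_{j=1}^m\psi(\langle R_j,y\rangle)\le(1+\zeta)|y|^2 .
\]
\end{lemma}

\begin{proof}
For $x\ge0$, the matrix with rows $R_j$ has operator norm at most $\sqrt m+C(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.6.1]{vershynin}. So, if $C_\zeta$ is large, we have with probability at least $0.995$
\begin{equation}\label{eq:op}
\frac1m\sum_j\langle R_j,y\rangle^2\le(1+\zeta)|y|^2\qquad\text{for all }y .
\end{equation}
This implies the upper bound.

Let $\Lambda^2=48/\zeta$ and $f(y)=\big(\frac1m\sum_j\min(\langle R_j,y\rangle^2,\Lambda^2)\big)^{1/2}$. Under \eqref{eq:op}, $f$ is $\sqrt2$-Lipschitz. For a unit vector $y$, the variable $\langle R_j,y\rangle$ has second moment $1$ and fourth moment at most $3$. Since $\min(z^2,\Lambda^2)\ge z^2-z^4/\Lambda^2$, we get $\E f(y)^2\ge1-\zeta/16$. By Hoeffding's inequality, $f(y)^2\ge1-\zeta/8$ except with probability $\exp(-c\zeta^4m)$.

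Take a union bound over a $(\zeta/16)$-net of the unit sphere with at most $(48/\zeta)^d$ points. If $C_\zeta$ is large, then with probability at least $0.99$, \eqref{eq:op} holds and $f\ge1-\zeta/4$ on the whole sphere. In particular, $f^2\ge1-\zeta/2$ there.

Set $z_0=\zeta/(2C_0\Lambda)$. For $0\le\rho\le z_0$ and $z\in\R$, Lemma \ref{lem:district} gives
\[
\psi(\rho z)\ge\psi\big(\rho\min(|z|,\Lambda)\big)\ge(1-\zeta/2)\,\rho^2\min(z^2,\Lambda^2).
\]
This proves the lower bound for $|y|\le z_0$. The monotonicity of $\psi$ extends it to $|y|>z_0$.
\end{proof}

\subsubsection{Construction of the election}

We write $q$ as a difference of two squared norms. The vector $E_+\nu$ has one coordinate $\nu(s)+\nu(s')$ for each edge $\{s,s'\}$, and $\Delta+1-\deg(s)$ coordinates equal to $\nu(s)$ for each state $s$. The vector $E_-\nu$ has $\Delta$ coordinates equal to $\nu(s)$ for each state $s$. Then
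\begin{equation}\label{eq:E}
|E_+\nu|^2=q(\nu)+\Delta|\nu|^2,\qquad|E_-\nu|^2=\Delta|\nu|^2 .
\end{equation}
Both matrices have entries in $\{0,1\}$, at most $(\Delta+1)n$ rows, and at most $\Delta+1$ nonzero entries in each column.

Let $\zeta=\omega/(8\Delta+4)$, and let $z_0$ be given by Lemma \ref{lem:random}. Choose an integer $B\ge2$ such that $(1-\zeta)Bz_0^2\ge C_0+2$. These numbers depend only on $\Delta$ and $\omega$. Put
\[
w=\frac{8C_0(\sqrt B+1)}{\omega}\,\frac{\xi}{\sqrt J},\qquad\rho=\sqrt{wn/3}.
\]
If $C_1$ is large enough, \eqref{eq:cond} implies $J\ge\max(C_\zeta(\Delta+1)n,2C_0)$ as well as
\begin{equation}\label{eq:small}
w\le\min\Big(\frac{z_0^2}{\Delta},\frac1{4C_0^2}\Big),\qquad\eps\rho(\Delta+1)\le\frac{\sqrt r}2 .
\end{equation}
Draw sign vectors $R_1,\dots,R_{BJ}$ of the dimension of $E_+\nu$, and $R'_1,\dots,R'_J$ of the dimension of $E_-\nu$. With probability at least $0.98$, both families satisfy Lemma \ref{lem:random}, and we assume that they do. Choose also an integer $p\ge0$ such that
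\begin{equation}\label{eq:p}
\big|\beta p-\kappa Jw(1+3\omega/8)\big|\le1 .
\end{equation}
Then $p\le C_0(2C_0Jw+1)\le J$.

A district is specified by a vector $z\in\R^{\mathcal S}$. All its voters have net utility $x=\eps z/\sqrt r$, so it is won with probability $G(\langle z,\nu\rangle)$. Every affine function on $\PS$ has the form $\langle z,\nu\rangle$. We create
\begin{itemize}
\item for each $j\le BJ$, two districts with $\langle z,\nu\rangle=b\pm\rho B^{-1/2}\langle R_j,E_+\nu\rangle$;
\item for each $j\le J$, two districts with $\langle z,\nu\rangle=-b\pm\rho\langle R'_j,E_-\nu\rangle$;
\item $2(B-1)J-p$ districts with $\langle z,\nu\rangle=-b$.
\end{itemize}
In every district, $|z(s)|\le2+\rho(\Delta+1)$. So $|x(s)|\le1$, by \eqref{eq:small} and $\eps\le1/4$. There are $D=4BJ-p$ districts, of which at least $J$ are of the third kind.

\subsubsection{The probability of winning}

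Let $N$ be the number of districts won under the posterior $\nu$. By the definition of $\psi$ and the symmetry of $G$,
\begin{equation}\label{eq:mean}
\E N-D/2=\beta p-\kappa J\,\Psi(\nu),
\end{equation}
where
\[
\Psi(\nu)=\frac1J\sum_{j=1}^{BJ}\psi\big(\rho B^{-1/2}\langle R_j,E_+\nu\rangle\big)-\frac1J\sum_{j=1}^J\psi\big(\rho\langle R'_j,E_-\nu\rangle\big).
\]
We estimate $\Psi$ with Lemma \ref{lem:random} and \eqref{eq:E}, using $|\nu|^2\le q(\nu)$ and $(2\Delta+1)\zeta=\omega/4$.

Suppose first that $q(\nu)\le3/n$. Then $\rho^2|E_-\nu|^2\le\Delta w\le z_0^2$, so
\begin{align*}
\Psi(\nu)&\le\rho^2\big((1+\zeta)|E_+\nu|^2-(1-\zeta)|E_-\nu|^2\big)\\
&\le(1+\omega/4)\rho^2q(\nu)\le(1+\omega/4)w .
\end{align*}

Suppose next that $q(\nu)\ge3(1+\omega)/n$. If $\rho^2|E_+\nu|^2\le Bz_0^2$, then
\begin{align*}
\Psi(\nu)&\ge\rho^2\big((1-\zeta)|E_+\nu|^2-(1+\zeta)|E_-\nu|^2\big)\\
&\ge(1-\omega/4)\rho^2q(\nu)\ge(1+\omega/2)w .
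\end{align*}
Otherwise, the bound $\psi\le C_0$ gives $\Psi(\nu)\ge(1-\zeta)Bz_0^2-C_0\ge2$, which is again at least $(1+\omega/2)w$.

Since $\kappa C_0\ge1$ and $\xi\sqrt J\ge1$, we have $\kappa Jw\omega/8-1\ge\xi\sqrt{BJ}$. By \eqref{eq:p} and \eqref{eq:mean}, the margin $\E N-D/2$ is therefore at least $\xi\sqrt{BJ}$ when $q(\nu)\le3/n$, and at most $-\xi\sqrt{BJ}$ when $q(\nu)\ge3(1+\omega)/n$. The variance of $N$ is at most $D/4\le BJ$. Thanks to the districts of the third kind, it is at least $J/(2C_0)$. The two implications now follow from \eqref{eq:BE}.

Finally, we replace each $x(s)$ by a rational number of $[-1,1]$ at distance at most $\eps/(rDJ)$. This changes the probability of each vote by at most $1/(rDJ)$, hence $W^\eps$ by at most $1/J$, which we absorb in $C_1/\sqrt J$. The fixed constants can be taken rational, after decreasing $\omega$ if necessary. The rounded utilities, and an integer $p$ satisfying \eqref{eq:p}, are then computable in polynomial time.

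\subsection{Proof of Theorem \ref{thm:sharp}}

We apply Proposition \ref{prop:election} to the graph without edges, with $\Delta=\omega=1$, $\xi=4\delta$ and the uniform prior. We have $q(\mu)=1/n$. By the Cauchy-Schwarz inequality, every $(n/6)$-sparse posterior has $q(\nu)\ge6/n$. Compared with the uninformative signal, every $(n/6)$-sparse signal therefore loses at least
\[
2\Phi(4\delta)-1-2C_1/\sqrt J\ge1.9\,\delta-2C_1/\sqrt J,
\]
where we used the concavity of $\Phi$ on $[0,2]$. This loss exceeds $\delta$ provided that
\begin{equation}\label{eq:J}
\delta\sqrt J\ge3C_1 .
\end{equation}
Inequality \eqref{eq:J} also implies the middle condition in \eqref{eq:cond}.

Write $\chi=1/(\eps^2\delta)\ge1/\delta$. The hypothesis reads $\chi^2\le cL$, and we take $c\le1$. Then $\sqrt L\chi\le(L\chi)^{2/3}\le L$. Below, we first choose a small constant $c_1$, and then $c$.

For the two-tier election, take $n=\lfloor c_1(L\chi)^{2/3}\rfloor$ and $J=C_1n$. Let $r$ be the smallest odd integer which is at least $4\sqrt{C_1n}/\chi$. The first and last conditions in \eqref{eq:cond} hold. The number of voters is at most $C_1Jr\le C(n+n^{3/2}/\chi)$, which is at most $L$ if $c_1$ is small. Moreover, $\delta^2J\ge n/\chi^2\ge c_1c^{-2/3}-1$, so \eqref{eq:J} holds if $c$ is small.

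For the popular vote, take $r=1$, $J=\lfloor L/C_1\rfloor$ and $n=\lfloor c_1\sqrt L\chi\rfloor$. There are at most $L$ voters. The conditions $J\ge C_1n$ and $\sqrt J\ge4C_1n/\chi$ hold if $c_1$ is small. Since $\delta^2J\ge J/\chi^2$, \eqref{eq:J} holds if $c$ is small.

In both cases $n\le L$. After decreasing $c$ once more, $n/6$ is at least $cK$ in the first case and at least $c\Kan$ in the second.

\subsection{Proof of Theorem \ref{thm:eth}}

To a formula whose clauses have three literals, we associate the usual graph $\Gamma$. Its vertices are the occurrences of literals. Two of them are adjacent if they lie in the same clause or if they are opposite literals. If $\Gamma$ has $n$ vertices, the formula has $n/3$ clauses. The independence number $\operatorname{ind}(\Gamma)$ is the largest number of clauses which can be satisfied together.

The prior $\mu$ will be uniform on the vertices. If the formula is satisfiable, let $\nu^\star$ be uniform on an independent set of size $n/3$. Announcing whether the state lies in this set induces the posterior $\nu^\star$ with probability $1/3$.

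\subsubsection{Regularized voters}

We use two published results.
\begin{itemize}
\item The Motzkin-Straus theorem \cite{motzkin}, applied to the complement of $\Gamma$, states that $\min_{\nu\in\PS}q(\nu)=1/\operatorname{ind}(\Gamma)$.
\item Dinur's theorem \cite{dinur}, in its bounded-occurrence form (see \cite[Theorem 1]{almost}), provides constants $c_0,d_0,\omega>0$ and a polynomial-time transformation. It maps a 3-CNF formula with $M$ clauses to one with $O(M\log^{c_0}M)$ clauses of three literals, in which each variable occurs at most $d_0$ times. Satisfiability is preserved. If the original formula is unsatisfiable, no assignment satisfies more than a fraction $1-\omega$ of the new clauses.
\end{itemize}

Let $\Gamma$ be the graph of the transformed formula. Its degrees are bounded by a constant $\Delta$, and $n=O(M\log^{c_0}M)$. We may assume that $n$ is large. In the satisfiable case, $q(\nu^\star)=3/n$. In the unsatisfiable case, $q\ge3(1+\omega)/n$ on all of $\PS$.

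Fix an integer $\xi\ge1$ such that $\Phi(-\xi)\le\iota/2$. For any $J$ and $r$ satisfying \eqref{eq:cond}, Proposition \ref{prop:election} gives an election such that $\hat W^\eps(\mu)\ge(1-\iota)/3\ge1/4$ in the satisfiable case, and $\hat W^\eps(\mu)\le\iota$ in the unsatisfiable case. It remains to choose the parameters. Below, $C_2$ is a large constant depending on $\xi$.

For (i), let $L=\lceil(C_2n)^{1/\mathsf e}\rceil$ and $\eps=\eps_L\le L^{-\alpha}$. Take $J=C_1n$, and let $r$ be the smallest odd integer which is at least $\xi\eps^2\sqrt{C_1n}$. Then \eqref{eq:cond} holds, and the number of voters is $O(n+\eps^2n^{3/2})$. Since $n\le L^{\mathsf e}/C_2$, $\mathsf e\le1$ and $3\mathsf e/2-2\alpha\le1$, this number is at most $L$.

For (ii), let $L=\lceil(C_2n)^{1/\mathsf e_{\mathrm{an}}}\rceil$, $\eps=\eps_L$, $r=1$ and $J=\lceil C_1n+(C_1\xi\eps^2n)^2\rceil$. Then \eqref{eq:cond} holds, and the number of voters is $O(n+\eps^4n^2)$. Since $\mathsf e_{\mathrm{an}}\le1$ and $2\mathsf e_{\mathrm{an}}-4\alpha\le1$, this number is at most $L$.

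In both cases there are $n\le L$ states, and the construction takes time polynomial in $M$. An algorithm as in (i) or (ii), with $C=c_0+1$, would decide satisfiability with bounded error in time $\mathrm{poly}(M)\exp(O(n/\log^{c_0+1}n))=2^{o(M)}$. This contradicts ETH.

\subsubsection{Rational voters}

Let $\Gamma$ be the graph of the original formula, with literals repeated if necessary so that $n=3M$. For each vertex $i$, create a voter with net utility
\[
x_i(s)=\tfrac12\big(\mathbf 1_{\{s=i\}}-\mathbf 1_{\{s\text{ adjacent to }i\}}-1/n\big).
\]
Add $M+1$ voters with net utility $1$. There are $L=4M+1$ voters, and the sender wins exactly when at least $M$ of the first $n$ choose $1$.

Voter $i$ can choose $1$ only if $\nu(i)$ is strictly larger than the total mass of the neighbors of $i$. So, however ties are broken, those of the first $n$ voters who choose $1$ form an independent set. If the formula is unsatisfiable, the optimal gain is thus $0$. If it is satisfiable, the $M$ voters in the support of $\nu^\star$ strictly prefer $1$ under $\nu^\star$, and the optimal gain is at least $1/3$. An algorithm as in (iii) would again contradict ETH.

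\end{document}
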